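# The Price of Type-I Transfer in Neyman–Pearson Classification under Null Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning in Neyman–Pearson classification when source and target may have different null distributions. Kalan, Deng, Neugut and Kpotufe (2025) gave a procedure designed to lower the Type-I error when the source is informative and to lose nothing otherwise. We show that every such Type-I gain must be paid for in Type-II error, and we determine the price. Depending on what is promised about the Type-I error, the price is the radius of an identity test or the error of estimating the optimal Type-II error.

With $n$ target null samples at level $\alpha$, their Type-I guarantee costs at least order $\sqrt{d/(\alpha n\log d)}$ on the convex hull of every class of VC dimension $d$. A polynomial-time procedure attains this rate on $d$ cells. If a gain is promised only when the two nulls coincide, the price falls to $d^{1/4}/\sqrt{\alpha n}$ on $d$ cells, but remains at least $\sqrt{d/(\alpha n)}$ for halfspaces. Finally, the constant in their Type-II bound must diverge as $\alpha\to0$, and for the hinge loss its exact order is $1/\alpha$.

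## 1 Introduction

In Neyman–Pearson (NP) classification, one minimizes the Type-II error among classifiers whose Type-I error is at most $\alpha$. When target data are scarce, it is natural to borrow from a source of unknown quality. In ordinary classification with one source, this is essentially free. A source classifier can be compared with a target classifier, and the better one kept.

Kalan, Deng, Neugut and Kpotufe (2025), henceforth KDNK, seek the same guarantee for NP classification with shifts in both classes. Their procedure imposes a source Type-I constraint, which improves the target Type-I error when the two nulls are related. Their Type-II bound then contains a term depending on the target *null* sample size, which target-only learning does not have. They absorb this term by assuming that class 0 is the larger target sample. It is left open whether the term is necessary, and how small it can be made.

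We answer both questions. The obstacle is that comparing two classifiers no longer suffices. A target-only classifier exceeds the level $\alpha$ slightly and gains power by doing so. It can therefore have more power than an exactly optimal source classifier. To accept the source classifier safely, the learner must check that *no* feasible classifier is better. This is a testing problem, and we show that its difficulty is the price of transfer.

Let $e_0$ be the slack in the Type-I guarantee, $e_1$ the worst-case Type-II excess error, and $n$ the number of target null samples. The table gives the smallest attainable order of $e_0/\alpha+e_1$ when the other three samples are unlimited.

| Class | Gain promised for identical nulls | Type-I guarantee of KDNK |
|---|---|---|
| All rules on $d$ cells | $d^{1/4}/\sqrt{\alpha n}$ | $\sqrt{d/(\alpha n\log d)}$ |
| Mixtures of halfspaces in $\mathbb R^d$ | $\sqrt{d/(\alpha n)}$ | $\sqrt{d/(\alpha n)}$ |
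| Worst bounded class of Rademacher constant $B$, hinge loss | $B/(\alpha\sqrt n)$ | $B/(\alpha\sqrt n)$ |

The first and third rows are sharp up to universal constants, and the second up to $\sqrt{\log(1/\alpha)}$. The first two rows show that VC dimension does not determine the price.

## 2 Related Work

Cannon et al. (2002) and Scott and Nowak (2005) analyzed constrained empirical risk minimization for NP classification. Rigollet and Tong (2011) treated convex surrogates. They showed by a two-point example that strict Type-I control can cost Type-II error, and their upper bound has a factor $1/\alpha$. Kalan and Kpotufe (2024) and Kalan, Neugut and Kpotufe (2025) studied NP transfer with a common null. KDNK is the closest work. It allows null shift and proves upper bounds only.

In ordinary classification, adaptation to one source costs only constants (Hanneke and Kpotufe, 2019). Costs are known under model selection (Hanneke et al., 2023) and with several sources (Chakraborty and Maity, 2026). Here a cost appears with one source and one class. Testing radii play a similar role for adaptive confidence sets (Robins and van der Vaart, 2006) and for PAC verification (Goldwasser et al., 2021; Mutreja and Shafer, 2023). Shi et al. (2026) study when the optimal error curve of two distributions can be tested.

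Our tools come from distribution testing. The paired perturbation is due to Paninski (2008), and the hidden-direction construction follows Diakonikolas et al. (2017). Moment matching and polynomial approximation go back to Lepski et al. (1999) and Cai and Low (2011). Jiao et al. (2018) and Liu and Oh (2019) use them to estimate $L_1$ and hockey-stick divergences, and our estimator for a fixed Lagrange multiplier follows their design. Priors like those in Lemma 2 appear in tolerant testing (Canonne et al., 2022; Kania et al., 2025). Learning in $\chi^2$ and then testing is an idea of Acharya et al. (2015). Our contribution is the equivalence between these problems and NP transfer, and the resulting sharp rates in $\alpha$, $d$ and $n$.

## 3 Setup

For $i\in\{0,1\}$ and $D\in\{S,T\}$, the learner has $n_{i,D}$ independent samples from $\mu_{i,D}$. Write $n=n_{0,T}$ and $m=\alpha n$. The symbols $c,C,d_0$ denote positive universal constants.

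A surrogate $\varphi$ is nonnegative, nondecreasing and $L$-Lipschitz, with $\varphi(0)=1$. For $h$ in a class $\mathcal H$, set
$$R_{0,D}(h)=\mathbb E_{\mu_{0,D}}\varphi(h),\qquad R_{1,D}(h)=\mathbb E_{\mu_{1,D}}\varphi(-h).$$
Empirical versions are written $\hat R_{i,D}$, and $\bar C$ is a bound on $\varphi(\pm h)$ over $\mathcal H$.

A **randomized classifier** is an alarm probability $h:\mathcal X\to[0,1]$. Its errors are $R_{0,D}(h)=\mu_{0,D}(h)$ and $R_{1,D}(h)=1-\mu_{1,D}(h)$, where $\mu(h)=\int h\,d\mu$. After replacing $h$ by $2h-1$ and doubling $\alpha$, this is the case of the hinge loss $\varphi(z)=(1+z)_+$.

Let $\mathcal H_D(a)=\{h\in\mathcal H:R_{0,D}(h)\le a\}$. Like KDNK, we assume that the minima below are attained. Define
$$R^*=\min_{\mathcal H_T(\alpha)}R_{1,T},\qquad \mathcal E_{1,T}(h)=[R_{1,T}(h)-R^*]_+ .$$
Let $\alpha_S$ be the least value of $R_{0,S}$ among target-optimal classifiers. Let $h^\circ$ minimize $R_{1,S}$ over $\mathcal H_S(\alpha)\cap\mathcal H_T(\alpha)$, and put $\Delta=R_{1,T}(h^\circ)-R^*$. The transfer moduli are
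$$\phi_0(a)=\sup_{\mathcal H_S(a)}R_{0,T},\qquad \phi_1(\varepsilon)=\sup\{R_{1,T}(h)-R_{1,T}(h^\circ):R_{1,S}(h)\le R_{1,S}(h^\circ)+\varepsilon\}.$$

Given tolerances $\epsilon_{i,D}$, let $\Omega$ be the event that $\sup_{\mathcal H}|\hat R_{i,D}-R_{i,D}|\le\epsilon_{i,D}$ for all $i,D$. We say that $\mathcal H$ has *Rademacher constant* $B$ if its Rademacher complexity on $k$ samples is at most $B/\sqrt k$ for every $k$ and every distribution. KDNK take
$$\epsilon_{i,D}=\big(8BL+2\bar C\sqrt{2\log(2/\delta)}\big)/\sqrt{n_{i,D}},$$
so that $\Pr(\Omega)\ge1-4\delta$.

Their Theorem 1 assumes that $\varphi$ and $\mathcal H$ are convex, $\mathcal H_T(\alpha/8)\ne\emptyset$, $\epsilon_{0,T}\le7\alpha/16$ and $n_{0,T}\ge n_{1,T}$. It asserts that on $\Omega$,
$$R_{0,T}(\hat h)\le\min\{\alpha+2\epsilon_{0,T},\ \phi_0((\alpha\vee\alpha_S)+2\epsilon_{0,S})\},\tag{1}$$
$$\mathcal E_{1,T}(\hat h)\le c_0\min\{\epsilon_{1,T},\ \Delta+\phi_1(4\epsilon_{1,S})\},\tag{2}$$
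with $c_0$ universal. For comparison, minimizing $\hat R_{1,T}$ subject to $\hat R_{0,T}\le\alpha+\epsilon_{0,T}$ gives $\mathcal E_{1,T}\le2\epsilon_{1,T}$ for every $n$ and $\alpha$.

**Definition 1 (Promise and price).** Consider three promises about the Type-I error, each with slack $e_0\ge0$.

- **(I)**, identical nulls: if $\mu_{0,S}=\mu_{0,T}$, then $R_{0,T}(\hat h)\le\alpha+e_0$.
- **(M)**, modulus: $R_{0,T}(\hat h)\le\phi_0((\alpha\vee\alpha_S)+e_0)$.
- **(S)**, source level: $\hat h\in\mathcal H_S((\alpha\vee\alpha_S)+e_0)$.

A procedure *achieves $(e_0,e_1)$ under a promise* if, for all four distributions, with probability at least $0.9$ the promise holds and $\mathcal E_{1,T}(\hat h)\le e_1$. We call $e_1$ the *price*.

We have (S) $\Rightarrow$ (M) $\Rightarrow$ (I). Bound (1) gives (M) with $e_0=2\epsilon_{0,S}$, and KDNK prove it through (S).

An **informed** procedure knows $\mu_{0,S},\mu_{1,S},\mu_{1,T}$ exactly, sees $n$ samples from $\mu_{0,T}$, and may randomize. Lower bounds for informed procedures hold for all values of the other three sample sizes. The informed target-only learner has zero Type-II excess error on $\Omega$, so any positive price is negative transfer.

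## 4 Transfer procedure from an estimate of the optimal error

We keep the two stages of KDNK and change the benchmark against which classifiers are screened. The inputs are an estimate $\hat R^*$ of the number $R^*$ and an accuracy $\epsilon\ge\epsilon_{1,T}$. Define
$$\hat{\mathcal H}=\{h\in\mathcal H:\hat R_{0,T}(h)\le\alpha+\epsilon_{0,T},\ \hat R_{1,T}(h)\le\hat R^*+3\epsilon\},\qquad \hat\alpha_S=\alpha\vee\Big(\min_{\hat{\mathcal H}}\hat R_{0,S}-\epsilon_{0,S}\Big).$$
The output is
$$\boxed{\ \hat h\in\arg\min\{\hat R_{1,S}(h):h\in\hat{\mathcal H},\ \hat R_{0,S}(h)\le\hat\alpha_S+\epsilon_{0,S}\}.\ }\tag{3}$$
If $\hat{\mathcal H}$ is empty, the output is arbitrary.

## 5 Main Results

### 5.1 Equivalence with Testing and Estimation

**Theorem 1.** For any class and loss, suppose that $\Omega$ holds and $|\hat R^*-R^*|\le\epsilon$. Then (3) satisfies (1), promise (S) with $e_0=2\epsilon_{0,S}$, and
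$$\mathcal E_{1,T}(\hat h)\le5\min\{\epsilon,\ \Delta+\phi_1(2\epsilon_{1,S})\}.$$
If $\varphi$ and $\mathcal H$ are convex and $\mathcal H_T(\alpha/8)\neq\emptyset$, a plug-in estimate has accuracy $\epsilon=\epsilon_{1,T}+3\bar C\epsilon_{0,T}/\alpha$ on $\Omega$.

To state a converse, we define two radii for $n$ samples from an unknown null $p$. Both are at success probability $0.9$.

- $r_{\rm test}$ is the infimum of $r$ such that, for every known $p'$, some test distinguishes $p=p'$ from $\sup_{\mathcal H}|p(h)-p'(h)|>r$.
- $r_{\rm est}$ is the infimum of $r$ such that, for every known $\mu_{1,T}$, some estimator is within $r$ of $R^*$ for all $p$.

**Theorem 2.** Let $\alpha\le1/2$. Let $\mathcal H$ be a convex class of randomized classifiers that contains the constants and is closed under $h\mapsto1-h$. Take infima over the pairs achieved by informed procedures.

(a) Under (I), $\ \alpha\, r_{\rm test}\le\inf(e_0+e_1)\le r_{\rm test}$. The upper bound is approached with $e_1=0$.

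(b) Under (S), $\ \inf(e_0+e_1)=2r_{\rm est}$. It is approached with $e_0=0$.

### 5.2 Sharp Rates

Promise (M) lies between the two cases of Theorem 2. The next two theorems show that on $d$ cells it is as costly as (S). They also give the exact dependence on $\alpha$.

**Theorem 3.** Let $\alpha\le1/8$, $d\ge d_0$ and $m\ge d\log d$. Let $\mathcal H$ be the convex hull of any binary class of VC dimension at least $d$. Suppose that an informed procedure, whose output may be any randomized classifier, achieves $(e_0,e_1)$.

(a) Under (M), $\ e_0/\alpha+e_1\ge c\sqrt{d/(m\log d)}$.

(b) Under (I), $\ e_0/\alpha+e_1\ge c\,d^{1/4}/\sqrt m$.

(c) Under (I), if the binary class consists of the halfspaces of $\mathbb R^d$ and the empty set, then $\ e_0/\alpha+e_1\ge c\sqrt{d/m}$.

**Theorem 4.** Let $\mathcal X=\{1,\dots,d\}$, $\mathcal H=[0,1]^d$, $d\ge d_0$, $m\ge d\log d$ and $\epsilon_{i,D}=50\sqrt{d/n_{i,D}}$. Each of the following is attained in polynomial time with probability at least $0.9$.

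(a) Bound (1), promise (S) with $e_0=2\epsilon_{0,S}$, and
$$\mathcal E_{1,T}(\hat h)\le5\min\Big\{\epsilon_{1,T}+C\sqrt{\frac d{m\log d}},\ \Delta+\phi_1(2\epsilon_{1,S})\Big\}.$$

(b) The bounds $\mathcal E_{1,T}(\hat h)\le2\epsilon_{1,T}$ and $R_{0,T}(\hat h)\le\alpha+C\sqrt{\alpha d/n}$ for every source, together with
$$R_{0,T}(\hat h)\le\alpha+C\sqrt{\frac{\alpha d}{n+\min\{n_{0,S},\sqrt d\,n\}}}\qquad\text{if }\mu_{0,S}=\mu_{0,T}.$$

For informed procedures the other three sample sizes are infinite, and these bounds match Theorem 3(a) and (b).

**Remark 1.** Theorem 3(c) is nearly sharp. By Li et al. (2001), for a class of VC dimension $O(d)$ and $\eta=C\sqrt{d\log(1/\alpha)/m}\le1/2$, with probability $0.99$ every member satisfies
$$|\hat R_{0,T}-R_{0,T}|\le\eta\,(\alpha+R_{0,T}+\hat R_{0,T}).$$
This inequality passes to the convex hull. If either error is at most $\alpha$, the other is at most $\alpha(1+6\eta)$. Dividing a classifier by $1+6\eta$ shows that the informed plug-in estimate at level $\alpha$ is within $6\eta$ of $R^*$. Theorem 1 then gives price $O(\eta)$.

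**Remark 2.** Setting $e_1=0$ shows what source null data are worth when negative transfer is forbidden. On $d$ cells, an unlimited sample from an identical source replaces $n$ by order $\sqrt d\,n$ in the Type-I bound, and no more. For halfspaces at fixed $\alpha$, it improves the target-only bound by at most a constant factor.

**Remark 3.** All our hard instances have $\mu_{1,S}=\mu_{1,T}$. On them, a learner that ignores the source null can reach Type-II excess error $O(\epsilon_{1,S})$. The price therefore matters even when target class-1 samples are rare.

### 5.3 General Surrogate Losses

**Theorem 5.** Let $\varphi$ be a convex surrogate with $\inf\varphi=0$, and let $\alpha\le1/2$. For all large $B$, and then all large $n$, there is a convex class with Rademacher constant $B$ and $\bar C\le B$ that has the following property. If an informed procedure with output in $\mathcal H$ achieves $(e_0,e_1)$ under (I), then
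$$\frac{e_0}\alpha+e_1\ge\frac{c_\varphi B}{\sqrt{\alpha n}},$$
where $c_\varphi>0$ depends only on $\varphi$. For the hinge loss, the class can be chosen with $\bar C\le3$ and lower bound $cB/(\alpha\sqrt n)$. Only instances with $\mathcal H_T(\alpha/8)\ne\emptyset$ are used.

**Remark 4.** Take $\delta=1/40$, $n_{1,T}=n$ large, and $n_{0,S}\to\infty$. All the assumptions of KDNK hold. By Theorem 5, any procedure satisfying (1) and (2) needs $c_0\gtrsim_\varphi\alpha^{-1/2}$, and $c_0\gtrsim1/\alpha$ for the hinge loss. Thus $c_0$ cannot be universal. The dependence enters through their Lemma 2, whose constant is of order $\bar C/\alpha$, and is harmless if $\alpha$ is treated as fixed. Theorem 1 attains the order $1/\alpha$. For other surrogates we do not determine the exact exponent of $\alpha$.

## A Proof of Theorem 1

Every target-optimal $h^*$ satisfies $\hat R_{0,T}(h^*)\le\alpha+\epsilon_{0,T}$ and $\hat R_{1,T}(h^*)\le\hat R^*+2\epsilon$, so it lies in $\hat{\mathcal H}$. Choosing one with $R_{0,S}(h^*)=\alpha_S$ gives $\hat\alpha_S\le\alpha\vee\alpha_S$. The constraints in (3) then give (S), (1) and $\mathcal E_{1,T}(\hat h)\le5\epsilon$.

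Since $\phi_1\ge0$, this proves the Type-II bound when $\Delta>\epsilon$. If $\Delta\le\epsilon$, then $\hat R_{1,T}(h^\circ)\le R^*+2\epsilon\le\hat R^*+3\epsilon$. Also, $h^\circ$ satisfies both empirical null constraints, so it is feasible in (3). Hence $R_{1,S}(\hat h)\le R_{1,S}(h^\circ)+2\epsilon_{1,S}$, and $\mathcal E_{1,T}(\hat h)\le\Delta+\phi_1(2\epsilon_{1,S})$.

For the last claim, let $\hat R^*=\min\{\hat R_{1,T}:\hat R_{0,T}\le\alpha+\epsilon_{0,T}\}$. Then $\hat R^*\le R^*+\epsilon_{1,T}$. The minimizer has $R_{0,T}\le\alpha+2\epsilon_{0,T}$. Mix it with an element of $\mathcal H_T(\alpha/8)$, giving the latter weight
$$\frac{2\epsilon_{0,T}}{7\alpha/8+2\epsilon_{0,T}}\le\frac{3\epsilon_{0,T}}\alpha.$$
By convexity the mixture is feasible, so $R^*\le\hat R^*+\epsilon_{1,T}+3\bar C\epsilon_{0,T}/\alpha$. ∎

## B Proof of Theorem 2

**Part (a).** Given $p'$, run the procedure with $\mu_{0,S}=\mu_{1,S}=\mu_{1,T}=p'$ and samples from $\mu_{0,T}=p$. Accept if $p'(\hat h)\le\alpha+e_0$. If $p=p'$, promise (I) gives acceptance with probability at least $0.9$.

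Suppose instead that $\sup_{\mathcal H}|p(h)-p'(h)|>(e_0+e_1)/\alpha$. By closure under complements, some $h$ has $p'(h)-p(h)>(e_0+e_1)/\alpha$. Put $g=\alpha h+\alpha(1-p(h))$. This is a mixture of $h$ and a constant in $[0,1]$, so $g\in\mathcal H$. It satisfies $p(g)=\alpha$ and $p'(g)>\alpha+e_0+e_1$. The Type-II guarantee therefore forces rejection with probability at least $0.9$. Thus $r_{\rm test}\le(e_0+e_1)/\alpha$.

Conversely, fix $r>r_{\rm test}$ and test $\mu_{0,T}=\mu_{0,S}$ at radius $r$. Minimize $R_{1,T}$ over $\mathcal H_S(\alpha+r)$ if the test accepts, and over $\mathcal H$ otherwise. If the nulls are within $r$ of each other, both sets contain the target optimum. If they are not, the test rejects with probability at least $0.9$. If they are equal, it accepts with probability at least $0.9$. This achieves $(r,0)$.

**Part (b).** Given $\mu_{1,T}$, run the procedure with $\mu_{0,S}=\mu_{1,S}=\mu_{1,T}$. Then $R_{0,S}=1-R_{1,T}$, so $\alpha_S=1-R^*$. This is at least $\alpha$, because the constant $\alpha$ is feasible. With probability at least $0.9$,
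$$R^*-e_0\le R_{1,T}(\hat h)\le R^*+e_1.$$
Hence $R_{1,T}(\hat h)+(e_0-e_1)/2$ estimates $R^*$ within $(e_0+e_1)/2$.

Conversely, take an estimator of accuracy $r>r_{\rm est}$ and minimize $R_{0,S}$ over $\{h:R_{1,T}(h)\le\hat R^*+r\}$. When the estimate is accurate, this set contains every target optimum, and its members have excess error at most $2r$. This achieves $(0,2r)$. ∎

In both converse constructions one may add the constraint $\hat R_{0,T}\le\alpha+\epsilon_{0,T}$. On $\Omega$ this keeps the target optima, and it also ensures $R_{0,T}(\hat h)\le\alpha+2\epsilon_{0,T}$.

## C Proof of Theorem 3

We use two lemmas. The first is Le Cam's argument, and the second constructs the priors.

**Lemma 1.** Let $P_0,P_1$ be laws of the data with total variation distance at most $1/2$; this holds if $\chi^2(P_1\|P_0)\le1$. Suppose that a statistic is at most $a$ with $P_0$-probability at least $0.85$, and at least $a'$ with $P_1$-probability at least $0.85$. Then $a'\le a$.

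*Proof.* Otherwise the probabilities of the event that the statistic is at most $a$ differ by at least $0.7$. ∎

**Lemma 2.** For every $k\ge1$ there are laws $\Pi_0,\Pi_1$ on $[-1,1]$ with the same first $k$ moments, and a number $u\ge1/(200k)$, such that $\mathbb E_{\Pi_1}|Y|\ge u$ and $\mathbb E_{\Pi_0}|Y|\le u/60$.

*Proof.* M. Riesz's interpolation formula states that every trigonometric polynomial $T$ of degree at most $k$ satisfies
$$T'(x)=\sum_{i=1}^{2k}a_iT(x+x_i),\qquad x_i=\frac{(2i-1)\pi}{2k},$$
for fixed coefficients with $\sum_i|a_i|=k$.

Let $s=1/(100k)$. Apply the formula to $T(x)=P(\sin x)$, where $P$ is a polynomial of degree at most $k$, and integrate over $|x|\le\arcsin s$. This gives a signed measure $\omega$, independent of $P$, with
$$P(s)-P(-s)=\int P\,d\omega,\qquad\|\omega\|\le\pi sk.$$
Each $x+x_i$ is at distance at least $\pi/(4k)$ from $\pi\mathbb Z$. So $\omega$ is supported on $1/(2k)\le|y|\le1$.

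Put $d\nu=\frac s{2y}\,d\omega$. Then $\|\nu\|\le\pi s^2k^2<1$ and $\int|y|\,d|\nu|\le\pi s^2k/2\le s/60$. For a polynomial $Q$ of degree at most $k$, the choice $P(y)=(Q(y)-Q(0))/y$ yields
$$\tfrac12\big(Q(s)+Q(-s)\big)=Q(0)+\int\big(Q(y)-Q(0)\big)\,d\nu.$$
Thus the positive measures $\frac12(\delta_s+\delta_{-s})+\nu^-$ and $(1-\nu(\mathbb R))\delta_0+\nu^+$ have equal moments of orders $0,\dots,k$. Their common mass $Z$ lies in $[1,2]$. Normalize them to obtain $\Pi_1$ and $\Pi_0$ respectively, and take $u=s/Z$. ∎

**Construction for (a) and (b).** Let $J=\lfloor(d-1)/2\rfloor$, and label $2J+1$ shattered points as $o$ and $(j,\pm)$ for $j\le J$. On these points $\mathcal H$ realizes every randomized classifier. Let $q$ be uniform on the points $(j,\pm)$. For $\theta\in[-1,1]^J$, set
$$p_\theta(j,\pm)=\frac\alpha J(1\pm\theta_j),\qquad p_\theta(o)=1-2\alpha,\qquad\bar\theta=\frac1J\sum_j|\theta_j|.$$
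Take $\mu_{1,S}=\mu_{1,T}=q$, $\mu_{0,S}=p_0$ and $\mu_{0,T}=p_\theta$. Every randomized classifier satisfies
$$|p_\theta(h)-p_0(h)|\le\alpha\bar\theta,\qquad 2\alpha\,q(h)\le p_0(h).\tag{4}$$

Consider the rule equal to $1$ on the lighter point of each pair, $\bar\theta/2$ on the other point, and $0$ at $o$. Its Type-I error is $\alpha(1-\bar\theta)+\alpha\bar\theta(1+\bar\theta)/2\le\alpha$. So $\mathcal E_{1,T}(\hat h)\le e_1$ implies
$$q(\hat h)\ge\tfrac12+\tfrac14\bar\theta-e_1.\tag{5}$$

Give the procedure a Poisson$(2n)$ number of samples. It has at least $n$ of them except with probability $2/n$. The counts are now independent across pairs, and the law of the count at $o$ does not depend on $\theta$. Put $y=4m/J$. For one pair with parameter $t$, the likelihood ratio against $t=0$ is $L_t=(1+t)^{N_+}(1-t)^{N_-}$, and
$$\mathbb E_0[L_tL_{t'}]=e^{ytt'}.\tag{6}$$

**Part (a).** By (4), $\alpha_S\le\alpha(1+\bar\theta)$ and $\phi_0(a)\le a+\alpha\bar\theta$. Promise (M) therefore gives $p_\theta(\hat h)\le\alpha(1+2\bar\theta)+e_0$. Using (4) again,
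$$q(\hat h)\le\tfrac12+\tfrac32\bar\theta+\frac{e_0}{2\alpha}.\tag{7}$$

Let $k=\lceil4\log d\rceil$ and $b^2=k/(e^2y)$. Since $m\ge d\log d$, we have $b\le1$. Under prior $i\in\{0,1\}$, let $\theta_j=bY_j$, with the $Y_j$ drawn independently from $\Pi_i$. By (6), the squared $L^2$ distance between the two mixed likelihood ratios of one pair is
$$\sum_{l>k}\frac{(yb^2)^l}{l!}\big(\mathbb E_{\Pi_1}Y^l-\mathbb E_{\Pi_0}Y^l\big)^2\le4\sum_{l>k}e^{-l}\le4e^{-k}.$$
The two laws of the data are thus within total variation distance $Je^{-k/2}\le1/d$.

By Chebyshev's inequality, $\bar\theta\le bu/30$ under prior $0$ and $\bar\theta\ge bu/2$ under prior $1$, each except with probability $O(k^2/J)$. For $d\ge d_0$, Lemma 1 applies to the statistic $q(\hat h)$. Using (7) under prior $0$ and (5) under prior $1$,
$$\frac{e_0}{2\alpha}+e_1\ge\frac{bu}8-\frac{bu}{20}\ge c\sqrt{\frac d{m\log d}}.$$

**Part (b).** At $\theta=0$, promise (I) and (4) give $q(\hat h)\le\frac12+e_0/(2\alpha)$. For the alternative, let $\theta_j=\pm b$ with independent uniform signs, where $yb^2=J^{-1/2}$. By (6),
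$$1+\chi^2=\cosh(yb^2)^J\le e^{1/2}.$$
Lemma 1 and (5) give $e_0/(2\alpha)+e_1\ge b/4=J^{1/4}/(8\sqrt m)$.

**Part (c).** Let $\mu_{1,S}=\mu_{1,T}=q=N(0,I_d)$ and $\mu_{0,S}=p_0=8\alpha q+(1-8\alpha)\delta_0$. Let $t$ be the median of $|N(0,1)|$, and put $g(z)=\operatorname{sign}(|z|-t)$. For $v\in\{\pm d^{-1/2}\}^d$ and $b^2=d/(32m)\le1/4$, define
$$dp_v=8\alpha\big(1-b\,g(\langle v,x\rangle)\big)\,dq+(1-8\alpha)\,d\delta_0.$$

If $\mu_{0,T}=p_0$, promise (I) gives $q(\hat h)\le\frac18+e_0/(8\alpha)$. If $\mu_{0,T}=p_v$, the classifier $\mathbf 1\{\langle v,x\rangle\ge t\}/(2-2b)$ lies in $\mathcal H$. It has Type-I error $\alpha$ and power at least $(1+b)/8$. The Type-II guarantee then gives $q(\hat h)\ge(1+b)/8-e_1$.

The function $g$ is even, with Gaussian mean zero and variance one. Its Hermite expansion therefore gives
$$0\le\mathbb E_q\big[g(\langle v,x\rangle)\,g(\langle v',x\rangle)\big]\le\langle v,v'\rangle^2.$$
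For the uniform mixture of the laws $p_v^{\otimes n}$ against $p_0^{\otimes n}$, it follows that
$$1+\chi^2\le\mathbb E_{v,v'}\exp\big(8mb^2\langle v,v'\rangle^2\big)=\mathbb E\,e^{Z^2/4}\le\sqrt2.$$
Here $Z=\sqrt d\,\langle v,v'\rangle$ is a normalized sum of random signs, whose even moments are at most the Gaussian ones. Lemma 1 gives $e_0/(8\alpha)+e_1\ge b/8$. ∎

## D Proof of Theorem 4

The empirical law of $k$ samples on $d$ cells has expected total variation error at most $\frac12\sqrt{d/k}$. By Markov's inequality, $\Pr(\Omega)\ge0.96$. Write $p=\mu_{0,T}$.

### D.1 Proof of Part (a)

Condition on the empirical law $q$ of the target class-1 sample, and let $V=\max\{q(h):p(h)\le\alpha\}$. On $\Omega$ we have $|1-V-R^*|\le\epsilon_{1,T}$. Put $\ell=\log d$. By Theorem 1, it suffices to estimate $V$ within $C\sqrt{d/(m\ell)}$ with probability $0.95$.

Linear programming duality gives
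$$V=\min_{0\le\lambda\le1/\alpha}G(\lambda),\qquad G(\lambda)=\lambda\alpha+\sum_j(q_j-\lambda p_j)_+.$$
The range of $\lambda$ may be restricted in this way because $G(0)=1$ and $G(\lambda)\ge\lambda\alpha$.

Let $\bar n=n/4$ and $x_j=\bar np_j$. Except with probability $2/n$, the sample supplies independent counts $N_j,N_j'\sim\mathrm{Poisson}(x_j)$. For $\lambda>0$, put $t_j=\bar nq_j/\lambda$, so that
$$G(\lambda)=\lambda\alpha+\frac\lambda{\bar n}\sum_j(t_j-x_j)_+.$$

**Step 1: localization.** The Poisson Chernoff bound gives $\Pr(|\sqrt{N_j'}-\sqrt{x_j}|>z)\le2e^{-z^2}$. So, except with probability $2/d$, every $x_j$ lies in
$$I_j=\Big\{x\ge0:\big|\sqrt x-\sqrt{N_j'}\big|\le\sqrt{2\ell}\Big\}.$$
Condition on such a vector $N'$. Let $w(t)=8(\sqrt{t\ell}+\ell)$. Any $x,t\in I_j$ satisfy $|\sqrt x-\sqrt t|\le\sqrt{8\ell}$, and hence
$$|x-t|\le w(t),\qquad x\ell\le w(t)^2.\tag{8}$$
Write $w_j=w(t_j)$. We have $\sum_jt_j=\bar n/\lambda$, $\lambda/\bar n\le4/m$ and $m\ge d\ell$. With Cauchy–Schwarz, these give
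$$\frac\lambda{\bar n}\sum_jw_j\le W:=48\sqrt{\frac{d\ell}m},\qquad\Big(\frac\lambda{\bar n}\Big)^2\sum_jw_j^2\le\frac{C\ell}m.\tag{9}$$

**Step 2: reduction to $O(\log d)$ multipliers.** Let $\tilde G$ be $G$ with $N_j'$ in place of $x_j$. The $j$th summands of the two functions agree unless $\min(x_j,N_j')<t_j$. In that case (8) gives $|x_j-N_j'|\le w_j$. Thus $|\tilde G-G|\le W$ on $[0,1/\alpha]$.

Since $\tilde G$ is convex, the set $\{\lambda\in[0,1/\alpha]:\tilde G(\lambda)\le\min\tilde G+2W\}$ is an interval. It contains a minimizer $\lambda^*$ of $G$, and $G\le V+4W$ on it. Divide it into $\lceil\ell\rceil$ equal parts, and let $\Lambda$ be the set of their endpoints. Some point of $\Lambda$ lies at most a fraction $2/\ell$ of the way from $\lambda^*$ to the farther end of the interval. By convexity of $G$,
$$V\le\min_\Lambda G\le V+8W/\ell.\tag{10}$$

**Step 3: estimation at one multiplier.** For a polynomial $Q$ and $N\sim\mathrm{Poisson}(x)$, form $\hat Q(N)$ by replacing each power $x^s$ with $N(N-1)\cdots(N-s+1)$. Then
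$$\mathbb E\hat Q(N)=Q(x),\qquad\mathbb E\hat Q(N)^2=\sum_s\frac{x^s}{s!}\,Q^{(s)}(x)^2.$$
Both identities follow by comparing coefficients in $\mathbb E[(1+a)^N(1+b)^N]=e^{(a+b+ab)x}$.

Let $k=\lfloor\ell/8\rfloor$. If (8) holds and $Q(x)=((t-x)/w(t))^i$ with $i\le k$, then
$$\mathbb E\hat Q(N)^2\le\sum_{s\le i}\binom is^2\Big(\frac{kx}{w(t)^2}\Big)^s\le4^i.\tag{11}$$

By Jackson's theorem, some polynomial $P$ of degree at most $k$ satisfies $|P(z)-z_+|\le C/k$ on $[-1,1]$. Its Chebyshev coefficients are bounded by a constant. The coefficients of the $i$th Chebyshev polynomial have absolute sum at most $3^i$. So the coefficients of $P$ have absolute sum at most $C3^k$.

Fix $\lambda\in\Lambda$. If $\lambda=0$, then $G(\lambda)=1$ is known. Otherwise estimate $(t_j-x_j)_+$ as follows.

- If $t_j$ lies to the left of $I_j$, use $0$. This is exact.
- If $t_j$ lies to the right of $I_j$, use $t_j-N_j$. This is unbiased, with variance $x_j\le w_j^2$.
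- If $t_j\in I_j$, use the unbiased estimator of $w_jP((t_j-x_j)/w_j)$. By (8), its bias is at most $Cw_j/k$. By (11) and Minkowski's inequality, its variance is at most $C\,36^kw_j^2$.

Let $\hat G(\lambda)$ be the resulting estimate of $G(\lambda)$. By (9), its bias is at most $CW/k$. Since $36^k\le\sqrt d$, its variance is at most $C\sqrt d\,\ell/m$.

Apply Chebyshev's inequality at deviation $\sqrt{d/(m\ell)}$, and take a union bound over $\Lambda$. Except with probability $O(\ell^3/\sqrt d)$,
$$\max_\Lambda|\hat G-G|\le C\sqrt{d/(m\ell)}.$$
By (10), $\hat V=\min_\Lambda\hat G$ has the required accuracy for $d\ge d_0$. Take $\hat R^*=1-\hat V$. Procedure (3) then consists of two linear programs. ∎

### D.2 Proof of Part (b)

Let $H(p,\tilde p)=\|\sqrt p-\sqrt{\tilde p}\|_2$. The triangle inequality gives $|\sqrt{p(h)}-\sqrt{\tilde p(h)}|\le H(p,\tilde p)$ for every $h$.

Given a pair $(\tilde p,\eta)$, minimize $\hat R_{1,T}$ subject to $\tilde p(h)\le(\sqrt\alpha+\eta)^2$. If $H(p,\tilde p)\le\eta$, the target optimum is feasible. Hence on $\Omega$,
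$$\mathcal E_{1,T}(\hat h)\le2\epsilon_{1,T},\qquad p(\hat h)\le(\sqrt\alpha+2\eta)^2.\tag{12}$$
It remains to choose the pair.

The add-one estimator $\tilde\mu_j=(N_j+1)/(k+d)$, from $k$ samples of $\mu$, has $\mathbb E\chi^2(\mu\|\tilde\mu)\le d/k$. This follows from $\mathbb E[1/(N_j+1)]\le1/((k+1)\mu_j)$. So $H^2\le\chi^2\le100d/k$ with probability at least $0.99$. Let $\tilde p_S$ and $\tilde p_T$ be these estimators for the two nulls.

We use the following test of Daskalakis, Kamath and Wright (2018, Theorem 1 and Section 1.1), amplified by repetition. Given $\tilde p$ and $O(\sqrt d/\eta^2)$ samples from $p$, it accepts if $\chi^2(p\|\tilde p)\le\eta^2/4$ and rejects if $H(p,\tilde p)\ge\eta$, each with probability at least $0.99$.

Set $\eta_T^2=100d/n$ and $\eta_S^2=C(d/n_{0,S}+\sqrt d/n)$, with $C$ large. Choose $(\tilde p_S,\eta_S)$ if $\eta_S<\eta_T$ and the test accepts this pair. Otherwise choose $(\tilde p_T,\eta_T)$.

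Except with probability $0.03$, the chosen pair satisfies $H(p,\tilde p)\le\eta\le\eta_T$, and $\eta=\min(\eta_S,\eta_T)$ if the nulls coincide. Since $\eta_T\le10\sqrt\alpha$, bound (12) gives $p(\hat h)\le\alpha+C\sqrt\alpha\,\eta$. Both Type-I claims follow. ∎

## E Proof of Theorem 5

For $0<t\le1$, let $z_t$ solve $\varphi(z_t)=t$. Convexity and $\inf\varphi=0$ imply that $z_t$ is unique and that $\varphi'(0+)>0$. Fix $t\in[\alpha,1]$ and define
$$\beta=z_t-z_{t/16},\qquad\rho=\frac{15\alpha/16}{t-\alpha/16},\qquad M=\lceil e^{\rho n}\rceil,\qquad\kappa=\frac B{5\sqrt{\rho n}}.$$
Then $\rho t+(1-\rho)\alpha/16=\alpha$ and $15\alpha/16\le\rho t\le\alpha$. Take $B\ge2\max(1,\beta)$, and take $n$ so large that $\rho n\ge1$ and $\kappa\le\beta$.

**The class.** Let $\mathcal X=\{o,a\}\cup\{\pm1\}^M$. For $|s|\le1$ and $\|w\|_1\le1$, set
$$h_{s,w}(o)=z_{\alpha/16},\qquad h_{s,w}(a)=s-1,\qquad h_{s,w}(x)=z_t+\beta s-\kappa\langle w,x\rangle\quad(x\in\{\pm1\}^M).$$
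These functions form a convex class. By Massart's lemma, its Rademacher constant is at most $\max(1,\beta)+\kappa\sqrt{2\log(2M)}\le B$. Since $\kappa\le\beta$, the bound $\bar C$ depends only on $\varphi$, $\alpha$ and $t$. So $\bar C\le B$ for large $B$.

**The distributions.** Let $\nu$ be uniform on the cube, and put
$$p_0=\rho\nu+(1-\rho)\delta_o,\qquad p_i=\rho\,\nu(\cdot\mid x_i=1)+(1-\rho)\delta_o\quad(1\le i\le M).$$
Take $\mu_{1,S}=\mu_{1,T}=\delta_a$ and $\mu_{0,S}=p_0$. Then $R_{1,T}(h_{s,w})=\varphi(1-s)$. Under each of these nulls, $h_{-1,0}$ has Type-I error at most $\alpha/8$. Let $\hat s=\hat h(a)+1$.

**Case I: $\mu_{0,T}=p_0$.** For $s\ge0$, Jensen's inequality and convexity give
$$\mathbb E_\nu\varphi(h_{s,w})\ge\varphi(z_t+\beta s)\ge t+\tfrac{15}{16}ts.$$
Hence $R_{0,T}(h_{s,w})\ge\alpha(1+s/2)$. Promise (I) forces $\hat s\le2e_0/\alpha$.

**Case II: $\mu_{0,T}=p_i$ with $i\ge1$.** Take $s=\kappa/\beta$, and let $w$ be the $i$th unit vector. This classifier has Type-I error exactly $\alpha$. The slope of $\varphi$ on $[0,\infty)$ is at least $\varphi'(0+)$. So the Type-II guarantee forces $\hat s\ge\kappa/\beta-e_1/\varphi'(0+)$.

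The likelihood ratios $L_i=dp_i/dp_0$ satisfy $\mathbb E_{p_0}[L_iL_j]=1+\rho\,\mathbf 1\{i=j\}$. The uniform mixture of the laws $p_i^{\otimes n}$ therefore has $\chi^2$-divergence $((1+\rho)^n-1)/M\le1$ from $p_0^{\otimes n}$. By Lemma 1,
$$\frac{2e_0}\alpha+\frac{e_1}{\varphi'(0+)}\ge\frac\kappa\beta\ge\frac{B\sqrt t}{5\beta\sqrt{\alpha n}}.$$

For general $\varphi$, take $t=1$, so that $\beta$ depends only on $\varphi$. For the hinge loss, take $t=\alpha$. Then $\beta=15\alpha/16$, and all functions in the class take values in $[-2,2]$, so $\bar C\le3$. The right-hand side is at least $B/(5\alpha\sqrt n)$. ∎
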